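\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\renewcommand{\paragraph}[1]{\medskip\noindent\emph{#1}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\d}{\,\mathrm{d}}
\renewcommand{\hat}{\widehat}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Kinf}{\mathcal{K}_{\inf}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}

\title{A Non-Asymptotic Sanov Bound for $\Kinf$:\\
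The Chi-Square Exponent Is Distribution-Free\\ from Three Constraints On}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the statistic $n\Kinf$, that is, $n$ times the Kullback-Leibler divergence from the empirical distribution of an $n$--sample to a set of distributions that is defined by $d$ moment constraints and contains the true one. We look for deviation bounds valid for every sample size and every distribution. The lack of a good bound of this type led Garivier et al.\ (2022) to the KL-UCB-Switch strategy, and Ming et al.\ (2026) have since supplied the optimal one for $d=1$. We prove that for every $d\geq 3$, the probability of exceeding $u$ is at most $u^{d/2-1}\e^{-u}$, up to a power of $\ln u$ and a constant depending on $d$ alone. This is the order of the tail of Wilks' chi-square limit. The exponent $d/2-1$ is therefore optimal, and the best distribution-free threshold at level $\delta$ has the same two leading terms as the asymptotic one. No regularity or boundedness assumption is made, and the bound also holds for the likelihood ratio of any convex $d$--dimensional model with independent observations. Dimension three is critical: the chi-square exponent is wrong for $d\leq 2$, and a logarithmic factor is unavoidable for $d=3$.
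\end{abstract}

\noindent\textbf{Keywords:} deviation inequalities, Sanov's theorem, Wilks' theorem, empirical likelihood, non-parametric bandits, self-concordant barriers

\section{Introduction, Earlier Work, and Main Findings}

Much of the theory of non-parametric bandits rests on one statistic. Given $n$ observations with empirical distribution $\hat\nu_n$ and a set $\cP$ of distributions, it equals
\[
\Kinf(\hat\nu_n,\cP)=\inf\bigl\{\KL(\hat\nu_n,\nu') : \nu'\in\cP\bigr\}\,.
\]
It defines the indices of KL-UCB (Capp\'e et al., 2013) and IMED (Honda and Takemura, 2015), and it is a close relative of empirical likelihood (Owen, 2001). To use it, one has to control $\P\bigl[n\Kinf(\hat\nu_n,\cP)\geq u\bigr]$ when the true distribution belongs to $\cP$.

Two limit theorems describe this probability. Sanov's theorem predicts the factor $\e^{-u}$, on a logarithmic scale. Wilks' theorem (Wilks, 1938) is more precise: in a regular problem with $d$ equality constraints, the probability converges to
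\begin{equation}\label{eq:chi}
\P\bigl[\chi^2_d\geq 2u\bigr]\,,\qquad\text{which is equivalent to}\quad \frac{u^{d/2-1}}{\Gamma(d/2)}\,\e^{-u}\quad\text{as } u\to\infty\,.
\end{equation}
Neither theorem is uniform in the underlying distribution. Csisz\'ar (1984) made the first one non-asymptotic for convex events. But Garivier, Hadiji, M\'enard, and Stoltz (2022, Section~7.2) observe that the event of interest here is the \emph{complement} of a convex set. They had to work with a bound in which $\e^{-u}$ is multiplied by a factor of order $n$. They read this factor as a possible cost of being non-parametric, and designed KL-UCB-Switch to get around it. This article determines the true polynomial order of that factor for every $d\geq3$.

\subsection{Literature Review}

\paragraph{Bounds with a polynomial factor in $n$.}
For a constraint on the mean of a distribution over $[0,1]$, the factor $\e(2n+1)$ is due to Capp\'e et al.\ (2013), in the form given by Garivier et al.\ (2022). Universal portfolios (Cover and Ordentlich, 1996) reduce it to the order $\sqrt n$, see Orabona and Jun (2024). For several constraints, mixture arguments yield a factor of order $n^d$ (Agrawal et al., 2021a,b). The last two types of bounds also hold uniformly over time.

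\paragraph{Bounds free of $n$.}
Ming et al.\ (2026) proved the bound $\e^{-u}$ for a single one-sided constraint, which settled a conjecture of Wang and Zhao (2003); Zhu and Duchi (2026) gave another proof. For a multinomial distribution with $d+1$ categories, R.~Agrawal (2020) obtained a factor of order $u^d$; see also Mardia et al.\ (2020). When the cell probabilities stay away from zero, the exponent $d/2-1$ goes back to Hoeffding (1967). We know of no published bound with leading term $\e^{-u}$ and no dependence on $n$ for general constraints in dimension $d\geq2$.

\paragraph{Finite-sample versions of Wilks' theorem.}
Results such as those of Spokoiny (2012) and Ostrovskii and Bach (2021) need regularity and moment conditions. In general, some condition is necessary. Chardon et al.\ (2026) show that in logistic regression with $d\geq3$, the worst-case quantile of the log-likelihood ratio is of order $d\ln(\e n/d)+\ln(1/\delta)$.

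\paragraph{Contributions.}
The \emph{main contribution} of this article is that for moment constraints and convex models, the exponent in~\eqref{eq:chi} is valid without any condition as soon as $d\geq 3$. A \emph{secondary contribution} is an example showing that the restriction on $d$ is needed and that logarithmic factors cannot be dropped altogether.

\paragraph{Borrowed tools.}
Turning a maximum into an integral of tilted expectations is in the spirit of Kac-Rice formulas and of Siegmund and Yakir (2000). The barriers we use come from interior-point methods (Nesterov and Nemirovskii, 1994), and our anti-concentration lemma starts from the smoothing method of Esseen (1966). The volume argument of Section~\ref{sec:loc} is as in Compton et al.\ (2026). The use of reverse submartingales in the appendix follows Manole and Ramdas (2023).

\subsection{Outline of the Article}

Section~\ref{sec:results} states the upper bound, the lower bounds, and their consequences. Section~\ref{sec:tools} lists the classical results we rely on. Section~\ref{sec:anti} proves an anti-concentration lemma, Section~\ref{sec:upper} the upper bound, and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:reflections} discusses the role of the dimension and the limits of our results. An appendix treats the duality for $\Kinf$ and the maximal form of the bound.

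\section{Setting and Main Results}\label{sec:results}

We work with the dual form of $\Kinf$. Let $X_1,\ldots,X_n$ be independent random vectors in $\R^d$, not necessarily identically distributed. We set
\[
\Lambda=\Bigl\{\lambda\in\R^d :\ \text{for all } k,\ \ 1+\ip{\lambda}{X_k}\geq 0 \text{ a.s.}\ \text{ and }\ \E\bigl[1+\ip{\lambda}{X_k}\bigr]\leq 1\Bigr\}\,,
\]
\[
\ell(\lambda)=\sum_{k=1}^n\ln\bigl(1+\ip{\lambda}{X_k}\bigr)\,,\qquad\text{and}\qquad W_n=\sup_{\lambda\in\Lambda}\ell(\lambda)\,.
\]
The set $\Lambda$ is convex and contains $0$. The quantity of interest is
\[
\Pi_d(u)=\sup\,\P[W_n\geq u]\,,
\]
where the supremum is over all $n$ and all distributions of $X_1,\ldots,X_n$ on $\R^d$.

\paragraph{The classical lower bound.}
Let $\nu$ be uniform on $d+1$ points and let $X_k$ be the vector of the centered indicators of $d$ of them. Then $W_n=n\KL(\hat\nu_n,\nu)$, and Wilks' theorem gives
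\begin{equation}\label{eq:wilksLB}
\Pi_d(u)\geq\P\bigl[\chi^2_d\geq 2u\bigr]\qquad\text{for all } d\geq1 \text{ and } u>0\,.
\end{equation}

\subsection{A Matching Upper Bound for $d\geq3$}

We write $p_d(x)=(2+x)^{d/2-1}\bigl(\ln(2+x)\bigr)^{4d}$.

\begin{theorem}[Distribution-free upper bound]\label{th:upper}
For each $d\geq3$, there exists a constant $C_d$ such that for all $n\geq1$, all independent random vectors $X_1,\ldots,X_n$ in $\R^d$, and all $u\geq0$,
\[
\P[W_n\geq u]\leq C_d\;p_d\bigl(\min\{n,u\}\bigr)\,\e^{-u}\,.
\]
In view of~\eqref{eq:wilksLB}, we thus have $\Pi_d(u)=u^{d/2-1+\mathrm{o}(1)}\,\e^{-u}$ as $u\to\infty$.
\end{theorem}

Inverting the two bounds identifies the smallest threshold that is valid for all sample sizes and all distributions.

\begin{corollary}[Optimal threshold]
For $d\geq 3$, as $\delta\to0$,
\[
\inf\bigl\{u:\Pi_d(u)\leq\delta\bigr\}=\ln\frac1\delta+\Bigl(\frac d2-1\Bigr)\ln\ln\frac1\delta+\mathcal{O}\Bigl(\ln\ln\ln\frac1\delta\Bigr)\,.
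\]
\end{corollary}

\subsection{Dimension Three Is Critical}

For $d=1$, the example $1+X_1=\e^u$ with probability $\e^{-u}$, and $0$ otherwise, gives $\Pi_1(u)\geq\e^{-u}$. This exceeds~\eqref{eq:chi} by a factor of order $\sqrt u$. Smaller excesses persist in the next two dimensions.

\begin{theorem}[Lower bounds in low dimensions]\label{th:lower}
We have
\[
\limsup_{u\to\infty}\frac{\Pi_2(u)}{u^{1/8}\;\P[\chi^2_2\geq2u]}>0
\qquad\text{and}\qquad
\limsup_{u\to\infty}\frac{\Pi_3(u)}{\sqrt{\ln u}\;\P[\chi^2_3\geq2u]}>0\,.
\]
Both bounds are achieved by i.i.d.\ vectors uniformly distributed on the unit sphere.
\end{theorem}

\subsection{Consequences for $\Kinf$ and for Convex Models}

The next corollary, proved in the appendix, has the maximal form that Garivier et al.\ (2022, Section~7.2) single out as the one needed in distribution-free regret analyses.

\begin{corollary}[Moment constraints]\label{cor:kinf}
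Let $d\geq3$, let $g$ be a measurable map from a Polish space to $\R^d$, let $\mathcal{C}\subseteq\R^d$, and let $\cP=\bigl\{\nu':\int g\d\nu'\text{ exists and lies in }\mathcal{C}\bigr\}$. For i.i.d.\ observations drawn from any $\nu\in\cP$, for all $N\geq1$ and $u\geq0$,
\[
\P\Bigl[\,\sup_{n\geq N}\Kinf(\hat\nu_n,\cP)\geq u/N\Bigr]\leq C'_d\;p_d(u)\,\e^{-u}\,,
\]
where $C'_d$ depends on $d$ alone.
\end{corollary}

The exponent is optimal here too, by the example behind~\eqref{eq:wilksLB}.

\begin{corollary}[Convex models]
Let $d\geq 3$. Let $Z_1,\ldots,Z_n$ be independent, with densities $q_{k,\theta_0}$, where $q_{k,\theta}$ is a probability density that is affine in a parameter $\theta$ ranging over a convex subset of $\R^d$. The log-likelihood ratio $\sup_\theta\sum_k\ln(q_{k,\theta}/q_{k,\theta_0})(Z_k)$ satisfies the bound of Theorem~\ref{th:upper}.
\end{corollary}

\begin{proof}
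We may write $(q_{k,\theta}/q_{k,\theta_0})(Z_k)=1+\ip{\theta-\theta_0}{X_k}$. This variable is non-negative with expectation at most $1$, so that $\theta-\theta_0\in\Lambda$.
\end{proof}

This covers, for instance, the weights of a mixture of $d+1$ arbitrary densities. The true parameter may lie on the boundary, and the Fisher information may be singular or infinite.

Theorem~\ref{th:upper} also applies across bandit arms. Take $K\geq3$ arms over $[0,1]$, with means $\mu_a\in(0,1)$ and deterministic sample sizes $n_a$. To a reward $Y$ of arm $a$, associate $(\mu_a-Y)/(1-\mu_a)$ times the $a$--th basis vector of $\R^K$. By the variational formula of Honda and Takemura (2015), the usual statistic $\sum_a n_a\Kinf(\hat\nu_{a,n_a},\mu_a)$ is the maximum of $\ell$ over $[0,1]^K\subseteq\Lambda$. We get the exponent $K/2-1$, whereas combining the optimal one-arm bounds by independence gives $K-1$.

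\section{Classical Results Used in the Proofs}\label{sec:tools}

We denote by $|\cdot|$ the Euclidean norm and write $\|v\|_M^2=v^\top Mv$. The $j$--th elementary symmetric polynomial of a list of numbers, or of the eigenvalues of a matrix, is denoted by $\sigma_j$. A convex body is a compact convex set with non-empty interior. From now on, $c$ and $C$ are positive constants that depend on $d$ alone and may change from line to line.

\subsection{Self-Concordant Barriers}

Existence in the next lemma is Theorem~2.5.1 of Nesterov and Nemirovskii (1994). Property (ii) is part of the definition of a barrier. The others are Theorems 4.1.5, 4.1.6, 4.2.4, and 4.2.5 of Nesterov (2004).

\begin{lemma}\label{lm:barrier}
There is $\vartheta\geq1$, depending on $d$ alone, such that the interior of any convex body $B\subset\R^d$ carries a $\mathcal{C}^3$ function $b$ that tends to $+\infty$ at the boundary, has a positive definite Hessian $G$, and satisfies the following at each interior point $\lambda$.
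\begin{itemize}
\item[(i)] If $\|v\|_{G(\lambda)}<1$, then $\lambda+v$ is interior to $B$. If $\|v\|_{G(\lambda)}\leq1/2$, then $G(\lambda)/4\preceq G(\lambda+v)\preceq4G(\lambda)$.
\item[(ii)] For all $v$, we have $|\ip{\nabla b(\lambda)}{v}|\leq\sqrt\vartheta\,\|v\|_{G(\lambda)}$.
\item[(iii)] If $\lambda+v\in B$, then $\ip{\nabla b(\lambda)}{v}\leq\vartheta$. If in addition $\ip{\nabla b(\lambda)}{v}\geq0$, then $\|v\|_{G(\lambda)}\leq3\vartheta$.
\end{itemize}
\end{lemma}

\subsection{Curvature Integrals}\label{sec:curv}

At a point where $\nabla b\neq0$, the principal curvatures $\kappa_1\leq\cdots\leq\kappa_{d-1}$ of the level set of $b$ are the eigenvalues of the restriction of $G/|\nabla b|$ to the hyperplane $\nabla b^\perp$. If $\gamma_1\leq\cdots\leq\gamma_d$ are the eigenvalues of $G$, Cauchy's interlacing theorem thus gives
\begin{equation}\label{eq:interlace}
\gamma_i\leq|\nabla b|\,\kappa_i\qquad\text{for } 1\leq i\leq d-1\,.
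\end{equation}
For a convex body with a $\mathcal{C}^2$ boundary of positive curvature, the integral of $\sigma_j(\kappa_1,\ldots,\kappa_{d-1})$ over the boundary is a constant multiple of the intrinsic volume of order $d-1-j$. It is therefore monotone under inclusion (Schneider, 2014, Chapters 4 and~5). In the plane, the integral of the curvature equals $2\pi$.

\section{An Anti-Concentration Lemma in Two Dimensions}\label{sec:anti}

The lemma below concerns a log-likelihood evaluated at the parameter that generated the data. On average over a two-dimensional disc of parameters, it is unlikely to fall in a given unit interval. Nothing is assumed on the terms $\psi_k$, which may be lattice-valued or arbitrarily large.

\begin{lemma}\label{lm:anti}
There exist numerical constants $\varepsilon\in(0,1/40]$ and $C$ with the following property. Let $(\psi_k,y_k)_{k\leq n}$ be independent pairs in $\R\times\R^2$, with $\E[y_k]=0$ and $|y_k|\leq\varepsilon$. Set $A=\sum_k\E[y_ky_k^\top]$ and $N=3+\tr A$. For $|z|\leq2$, let $\Q_z$ be the probability with density $\prod_k(1+\ip{z}{y_k})$, and let $S(z)=\sum_k\bigl(\psi_k+\ln(1+\ip{z}{y_k})\bigr)$. Then, for all $t\in\R$,
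\[
\int_{|z|\leq1}\Q_z\bigl[t\leq S(z)\leq t+1\bigr]\d z\leq\frac{C(\ln N)^4}{\sqrt{\det(I+A)}}\,.
\]
\end{lemma}

\begin{proof}
\emph{Part 1: Smoothing.}
We fix a smooth function $\chi:\R^2\to[0,1]$, equal to $1$ on the unit disc and with compact support in $\{|z|<2\}$. The indicator of $[0,1]$ is dominated by a Fej\'er kernel whose Fourier transform is bounded and supported in $[-\varepsilon,\varepsilon]$. The integral of interest is therefore at most $C\int_0^\varepsilon|\mathcal{I}(\xi)|\d\xi$, where
\[
\mathcal{I}(\xi)=\int\chi(z)\prod_k\phi_k(z)\d z\,,\quad
\phi_k(z)=\E\bigl[(1+\ip{z}{y_k})\,\omega_k(z)\bigr]\,,\quad
\omega_k(z)=\e^{\ii\xi\psi_k}(1+\ip{z}{y_k})^{\ii\xi}\,.
\]
It suffices to prove that for $0<\xi\leq\varepsilon$,
\begin{equation}\label{eq:Ixi}
|\mathcal{I}(\xi)|\leq C(\ln N)^3\det(I+\xi A)^{-1/2}\,.
\end{equation}
Indeed, $I+\xi A\succeq\max\{\xi,1/N\}(I+A)$, and $\int_0^1\d\xi/\max\{\xi,1/N\}=1+\ln N$.

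We fix $\xi$ and note that $|\phi_k|\leq1$. If $\prod_k|\phi_k|<1/N$ on the disc $\{|z|\leq2\}$, then~\eqref{eq:Ixi} holds. Otherwise, we pick $z_0$ in this disc with $\prod_k|\phi_k(z_0)|\geq1/N$. Adding constants to the $\psi_k$ does not change $|\mathcal{I}(\xi)|$, so we may assume that $\phi_k(z_0)=1-\theta_k$ is real and positive. Then $\sum_k\theta_k\leq\ln N$. The variable $\Delta_k=|\omega_k(z_0)-1|$ satisfies $\E[(1+\ip{z_0}{y_k})\Delta_k^2]=2\theta_k$. Hence,
\begin{equation}\label{eq:Delta}
\E[\Delta_k^2]\leq4\theta_k\qquad\text{and}\qquad|\omega_k(z)-1|\leq\Delta_k+8\xi\varepsilon\quad\text{for }|z|\leq2\,.
\end{equation}

\paragraph{Part 2: The phase is nearly convex.}
In this part, constants do not depend on $\varepsilon$. We call $k$ regular if $\theta_k\leq\varepsilon^2$. For such a $k$, the bounds~\eqref{eq:Delta} give $|\phi_k-1|\leq5\varepsilon$ on the disc. We may thus define $\Phi=\sum_{k\text{ regular}}\ln\phi_k$ with the principal logarithm. Since $\E[y_k]=0$,
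\[
\nabla\phi_k=(1+\ii\xi)\,\E\bigl[(\omega_k-1)y_k\bigr]
\qquad\text{and}\qquad
\nabla^2\phi_k=\ii\xi(1+\ii\xi)\,\E\biggl[\frac{\omega_k\,y_ky_k^\top}{1+\ip{z}{y_k}}\biggr].
\]
Let $v\in\R^2$ and $V_k=\E[\ip{v}{y_k}^2]\leq\varepsilon^2|v|^2$. By the Cauchy-Schwarz inequality and~\eqref{eq:Delta},
\[
|v^\top\nabla\phi_k|^2\leq C(\theta_k+\xi^2\varepsilon^2)V_k\leq C\varepsilon\xi V_k+C\theta_k|v|^2\,.
\]
For a regular $k$, using $\Delta_k\leq\varepsilon+\Delta_k^2/\varepsilon$, we also have
\[
\biggl|\frac{v^\top\nabla^2\phi_k\,v}{\phi_k}-\ii\xi V_k\biggr|\leq C\xi\,\E\bigl[(\varepsilon+\Delta_k)\ip{v}{y_k}^2\bigr]\leq C\varepsilon\xi V_k+C\theta_k|v|^2\,.
\]
For the other indices, $V_k\leq\theta_k|v|^2$. We use $\nabla^2\ln\phi_k=\nabla^2\phi_k/\phi_k-\nabla\phi_k\nabla\phi_k^\top/\phi_k^2$, sum over $k$, and fix $\varepsilon$ small enough. With $D=C\ln N\geq1$, this gives, on the whole disc,
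\begin{equation}\label{eq:hessPhi}
\bigl|v^\top\nabla^2\Phi\,v-\ii\xi\,v^\top Av\bigr|\leq\frac\xi2\,v^\top Av+D|v|^2\,.
\end{equation}

\paragraph{Part 3: One integration by parts.}
There are at most $\varepsilon^{-2}\ln N$ irregular indices, and $|\nabla\phi_k|\leq1$. The amplitude $\beta=\chi\prod_{k\text{ irregular}}\phi_k$ therefore satisfies $|\beta|\leq1$ and $|\nabla\beta|\leq C\ln N$.

After a rotation, $\xi A+DI$ is diagonal, with entries $t_1^2\geq t_2^2\geq1$. We switch to the variables $x_j=t_jz_j$, which range over an ellipse with semi-axes $2t_1$ and $2t_2$. All derivatives are now taken in $x$. By~\eqref{eq:hessPhi}, the second derivatives of $\Phi$ are bounded by a constant, and the function $\Psi=\operatorname{Im}\Phi+D|z|^2$ has a Hessian larger than $I/2$. If $x^\star$ minimizes $\Psi$ over the ellipse, then $|\nabla\Psi(x)|\geq|x-x^\star|/2$. As $|\nabla\Psi-\nabla\operatorname{Im}\Phi|\leq4\sqrt D$, we get
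\[
1+|x-x^\star|\leq9\sqrt D\,\bigl(1+|\nabla\Phi(x)|\bigr)\,.
\]
We write $\e^\Phi=\bigl(\e^\Phi+\overline{\nabla\Phi}^{\,\top}\nabla\e^\Phi\bigr)/(1+|\nabla\Phi|^2)$ and integrate by parts. Since $|\e^\Phi|\leq1$,
\begin{align*}
t_1t_2\,|\mathcal{I}(\xi)|=\biggl|\int\beta\,\e^\Phi\d x\biggr|
&\leq C\int\biggl(\frac1{1+|\nabla\Phi|^2}+\frac{|\nabla\beta|}{1+|\nabla\Phi|}\biggr)\d x\\
&\leq C\int\biggl(\frac{D}{(1+|x-x^\star|)^2}+\frac{\sqrt D\,\ln N}{t_2\,(1+|x_1-x_1^\star|)}\biggr)\d x\leq C(\ln N)^3\,.
\end{align*}
The integrals are over the ellipse, and we used $\ln(2+t_1)\leq C\ln N$. As $t_1t_2\geq\sqrt{\det(I+\xi A)}$, this proves~\eqref{eq:Ixi}.
\end{proof}

\section{Proof of the Upper Bound: Theorem~\ref{th:upper}}\label{sec:upper}

Most of the work concerns families with a bounded Hellinger diameter.

\begin{proposition}\label{prop:core}
Let $d\geq3$ and let $B\subset\R^d$ be a convex body. Let $f_1,\ldots,f_n$ be independent random affine functions, positive in the interior of $B$, with $\E[f_k(\lambda)]=1$ for all $\lambda\in B$. Set $\ell=\sum_k\ln f_k$ and
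\[
h(\lambda,\lambda')^2=\sum_k\E\Bigl[\bigl(\sqrt{f_k(\lambda)}-\sqrt{f_k(\lambda')}\bigr)^2\Bigr]\,.
\]
Assume that $h\leq R$ on $B\times B$, where $R\geq3$. Then, for all $u\in\R$,
\begin{align}
\P\Bigl[\max_B\ell\geq u\Bigr]&\leq C\,R^{d-2}(\ln R)^{4d}\,\e^{-u}\,,\label{eq:coreA}\\
\P\Bigl[\max_B\ell\geq0\Bigr]&\leq C\,R^{3d}\,\sup_{\lambda\in B}\E\bigl[\e^{\ell(\lambda)/2}\bigr]^{1/2}\,.\label{eq:coreB}
\end{align}
\end{proposition}

\subsection{Proof of Theorem~\ref{th:upper} Based on Proposition~\ref{prop:core}}\label{sec:loc}

\emph{Reductions.}
As $\e^\ell$ is continuous, $W_n$ is the increasing limit of the maxima of $\ell$ over a sequence of polytopes that are included in $\Lambda$ and contain $0$. Replacing $u$ by $u-1$ only affects the constant. We may thus replace $\Lambda$ by such a polytope, and assume that $u\geq1$. If this polytope spans a proper subspace, we project the $X_k$ on that subspace and add to $\Lambda$ a cube of its orthogonal complement. Now $\Lambda$ is a convex body, and it follows that the $X_k$ are integrable.

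Next, we replace each $X_k$, independently and with probability $p$, by $-(1-p)\E[X_k]/p$. The new vectors are centered. The functions $f_k(\lambda)=1+\ip{\lambda}{X_k}$ remain non-negative on $\Lambda$, and $\P[\max_\Lambda\ell\geq u]$ changes by at most $np$. Letting $p\to0$, we may assume that $\E[f_k(\lambda)]=1$. As $f_k$ is affine, non-negative, and not identically zero, it is positive in the interior of $\Lambda$.

The function $h$ is a continuous pseudo-distance, $h^2$ is convex in each argument, and $h^2\leq2n$. If $n\leq u$, the theorem follows from~\eqref{eq:coreA} with $B=\Lambda$ and $R=3+\sqrt{2n}$.

\paragraph{Localization.}
If $n>u$, we set $R=\sqrt{32u}$ and $B=\{\lambda\in\Lambda:h(0,\lambda)\leq R\}$. This is a convex body of $h$--diameter at most $2R$, so that~\eqref{eq:coreA} gives $\P[\max_B\ell\geq u]\leq Cp_d(u)\e^{-u}$. If $\ell$ reaches $u$ outside $B$, then by concavity and as $\ell(0)=0$, it is non-negative at some point of $\Sigma=\{\lambda\in\Lambda:h(0,\lambda)=R\}$.

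Consider points $\lambda_j\in\Sigma$ at pairwise distances larger than $R/2$. By convexity of $h^2$, the set $\lambda_j+(B-\lambda_j)/64\subseteq B$ lies within distance $R/4$ of $\lambda_j$. These sets are disjoint, so there are at most $64^d$ points. For a maximal family, the convex bodies $B_j=\{\lambda\in B:h(\lambda_j,\lambda)\leq R/2\}$ cover $\Sigma$. On $B_j$,
\[
\E\bigl[\e^{\ell(\lambda)/2}\bigr]=\prod_k\Bigl(1-\tfrac12\E\bigl[(\sqrt{f_k(\lambda)}-1)^2\bigr]\Bigr)\leq\e^{-h(0,\lambda)^2/2}\leq\e^{-R^2/8}\,.
\]
By~\eqref{eq:coreB} and a union bound, $\ell$ is non-negative somewhere on $\Sigma$ with probability at most $CR^{3d}\e^{-R^2/16}\leq Cu^{3d/2}\e^{-2u}\leq C\e^{-u}$. The theorem follows. \qed

\subsection{Proof of Proposition~\ref{prop:core}}

\emph{Part 1: Normalization and notation.}
Let $b$ be the barrier of Lemma~\ref{lm:barrier}. The proposition is invariant under affine changes of $\lambda$. We may thus assume that $b$ is minimal at $0$, with $b(0)=0$ and $G(0)=I$. (This new origin is unrelated to the one of Section~\ref{sec:loc}.) By (i) and~(iii), the body $B$ contains the unit ball and is contained in the ball of radius $3\vartheta$.

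For an interior point $\lambda$, we define its depth $s$ and an outward vector $w$ by
\[
s=s(\lambda)=1-\inf\{t>0:\lambda\in tB\}\qquad\text{and}\qquad w=s\lambda\,.
\]
We often omit the argument $\lambda$. We have $\lambda\pm sv\in B$ whenever $|v|\leq1$. Property (iii) then gives the upper bounds on $G$ and $\nabla b$ below, and the bound on $b$ follows by integration along $[0,\lambda]$. The lower bound on $G$ comes from (i) and the boundedness of $B$:
\begin{equation}\label{eq:G}
cI\preceq G\preceq Cs^{-2}I\,,\qquad|\nabla b|\leq C/s\,,\qquad0\leq b\leq C\ln(1/s)\,.
\end{equation}
For $\lambda\neq0$ and $\tau=1/(1-s)$, the point $\tau\lambda$ is on the boundary of $B$. By (i),
\[
\ip{\nabla b(\lambda)}{\lambda}=\int_0^1\|\lambda\|^2_{G(t\lambda)}\d t\geq\int_0^1\frac{\d t}{(\tau-t)^2}=\frac{(1-s)^2}{s}\,.
\]
Therefore, for some constant $C_1\geq1$ depending on $d$ alone,
\begin{equation}\label{eq:w}
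\ip{\nabla b}{w}\geq(1-s)^2\,,\qquad|w|\leq Cs\,,\qquad\|w\|_G\leq C_1-1\,.
\end{equation}

Let $\P_\lambda$ be the probability with density $\e^{\ell(\lambda)}$ with respect to $\P$. Under $\P_\lambda$, the scores $Y_k=\nabla f_k/f_k(\lambda)$ are independent and centered. Since $f_k(\lambda+v)=f_k(\lambda)(1+\ip{v}{Y_k})$ is positive when $\|v\|_G<1$,
\begin{equation}\label{eq:score}
|\ip{v}{Y_k}|\leq\|v\|_G\qquad\text{for all }v\,.
\end{equation}
The observed and expected information matrices are $\hat H=\sum_kY_kY_k^\top=-\nabla^2\ell$ and $H=\E_\lambda[\hat H]$. If $\pi$ is the sum over $k$ of the distributions of $Y_k(0)$ under $\P_0$, then
\begin{equation}\label{eq:H}
H(\lambda)=\int\frac{yy^\top}{1+\ip{\lambda}{y}}\d\pi(y)\,,\qquad\text{where}\quad|y|\leq1\quad\text{and}\quad1+\ip{\lambda}{y}\geq s(\lambda)\,.
\end{equation}
For a unit vector $v$, we have $R^2\geq h(0,v)^2\geq\frac16\int\ip{v}{y}^2\d\pi(y)$. Hence,
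\begin{equation}\label{eq:mass}
\int|y|^2\d\pi(y)\leq CR^2\,,\qquad H\preceq CR^2s^{-1}I\,,\qquad\det(G+H)\leq C(R/s)^{2d}\,.
\end{equation}
Finally, we record a stability property. It follows from (i), from~\eqref{eq:score}, and from the concavity of~$s$:
\begin{equation}\label{eq:stable}
\begin{gathered}
\text{if }\|\lambda'-\lambda\|_{G(\lambda)}\leq1/2,\text{ then }s(\lambda')\geq s(\lambda)/2,\text{ and the quadratic forms}\\
G,\ H,\ \hat H\text{ change by a factor of at most $4$ between $\lambda$ and $\lambda'$.}
\end{gathered}
\end{equation}

\paragraph{Part 2: From a maximum to an integral.}
The function $F=b-\ell$ has Hessian $J=G+\hat H$ and a unique minimizer $\hat\lambda$, which is interior. By concavity of $\ell$, the equality $\nabla\ell(\hat\lambda)=\nabla b(\hat\lambda)$, and~(iii), we have $\ell(\hat\lambda)\geq\max_B\ell-\vartheta$. We set $\eta=1/(10(C_1+1))$ and introduce the event that $\lambda$ is nearly stationary:
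\[
\cS_\lambda=\bigl\{\,|\ip{\nabla F(\lambda)}{v}|\leq\eta\|v\|_{J(\lambda)}\ \text{ for all }v\,\bigr\}\,.
\]
The ellipsoid $\{\|\lambda-\hat\lambda\|_{J(\hat\lambda)}\leq\eta/8\}$ has volume $c\det J(\hat\lambda)^{-1/2}$. By~\eqref{eq:stable}, $J$ is within a factor $4$ of $J(\hat\lambda)$ on it. Integrating from $\hat\lambda$, we see that each of its points $\lambda$ satisfies $\cS_\lambda$ and $F(\lambda)\leq F(\hat\lambda)+1$. By convexity and (ii), it also satisfies $b(\lambda)\geq b(\hat\lambda)-\sqrt\vartheta$, hence $\ell(\lambda)\geq\max_B\ell-3\vartheta$. With $u'=u-3\vartheta$, the Fubini-Tonelli theorem yields
\begin{equation}\label{eq:KR}
\P\Bigl[\max_B\ell\geq u\Bigr]\leq C\int_B\E\Bigl[\sqrt{\det J(\lambda)}\;\ind_{\cS_\lambda}\,\ind_{\{\ell(\lambda)\geq u'\}}\Bigr]\d\lambda\,.
\end{equation}
To control the determinant, we let $T=\sum_kY_k^\top(G+H)^{-1}Y_k$. By~\eqref{eq:score}, under $\P_\lambda$ this is a sum of independent variables with values in $[0,1]$, and its expectation is at most $d$. Thus,
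\begin{equation}\label{eq:T}
J\preceq(1+T)(G+H)\qquad\text{and}\qquad\E_\lambda\bigl[\e^T\bigr]\leq\e^{2d}\,.
\end{equation}

\paragraph{Part 3: Points that are rarely stationary.}
The barrier pushes $\hat\lambda$ inward, and the data can only resist if they carry information in the direction $w$. We measure this by
\[
\rho^2=\min_v\bigl\{\|v-w\|_G^2+\|v\|_H^2\bigr\}\qquad\text{and}\qquad m=\rho+s\,.
\]
The choice $v=w$ and~\eqref{eq:mass} show that $m\leq CR\sqrt s$. We claim that
\begin{equation}\label{eq:rare}
\P_\lambda[\cS_\lambda]\leq C\,\e^{-1/(20m)}\,.
\end{equation}
We may assume that $m\leq1/(20\sqrt\vartheta)$. Let $v$ achieve the minimum defining $\rho$. By~\eqref{eq:w} and (ii), we have $\ip{\nabla b}{v}\geq1/5$ and $\|v\|_G\leq C_1$. Under $\P_\lambda$, the variables $U_k=\ip{v}{Y_k}$ are independent and centered. As $\ip{w}{Y_k}=s\bigl(1-f_k(0)/f_k(\lambda)\bigr)\leq s$, the bound~\eqref{eq:score} gives
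\[
U_k\leq m\,,\qquad|U_k|\leq C_1\,,\qquad\sum_k\E_\lambda[U_k^2]=\|v\|_H^2\leq m^2\,.
\]
On $\cS_\lambda$, we have $\sum_kU_k\geq1/5-\eta\|v\|_J$, where $\|v\|_J\leq C_1+1+\sum_kU_k^2$. The variables $\zeta_k=U_k+\eta U_k^2$ therefore satisfy $\sum_k\zeta_k\geq1/10$ on this event. They also satisfy $\zeta_k\leq2m$ and $|\zeta_k|\leq2|U_k|$. From $\e^x\leq1+x+x^2$ for $x\leq1$, we get $\E_\lambda\bigl[\exp\bigl(\sum_k\zeta_k/(2m)\bigr)\bigr]\leq\e^2$. Markov's inequality proves~\eqref{eq:rare}.

We combine~\eqref{eq:mass}, \eqref{eq:T}, and~\eqref{eq:rare} through the Cauchy-Schwarz inequality. Using also $\e^{-1/(80m)}\leq Cm^{4d}\leq C(R^2s)^{2d}$, we obtain
\begin{equation}\label{eq:crude}
\E_\lambda\bigl[\det J\;\ind_{\cS_\lambda}\bigr]\leq C(R/s)^{2d}\,\e^{-1/(40m)}\leq CR^{6d}\,\e^{-1/(80m)}\,.
\end{equation}
This proves~\eqref{eq:coreB}. Indeed, for $u=0$, the last indicator in~\eqref{eq:KR} is at most $C\e^{\ell/2}\e^{\ell/4}$, so that the integrand is at most $C\,\E_\lambda[\det J\,\ind_{\cS_\lambda}]^{1/2}\,\E[\e^{\ell/2}]^{1/2}$.

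We turn to~\eqref{eq:coreA} and set $L=480\,d\ln R$ and
\[
q(\lambda)=\E_\lambda\bigl[\e^{u'-\ell(\lambda)}\ind_{\{\ell(\lambda)\geq u'\}}\bigr]\leq\sum_{j\geq0}\e^{-j}\,\P_\lambda\bigl[u'+j\leq\ell(\lambda)\leq u'+j+1\bigr]\,.
\]
We multiply~\eqref{eq:KR} by $\e^{u'}$ and write its integrand as an expectation under $\P_\lambda$. By~\eqref{eq:crude}, the points with $m\leq1/L$ contribute at most $CR^{3d}\e^{-L/160}=C$. The other points satisfy $s\geq s_0$, where $s_0=c(LR)^{-2}$. For them, by~\eqref{eq:mass} and~\eqref{eq:T}, the event $\{T>L\}$ contributes at most $C(R/s_0)^d\e^{-L/2}\leq C$. We are left with
\begin{equation}\label{eq:mainint}
\e^u\,\P\Bigl[\max_B\ell\geq u\Bigr]\leq C+CL^{d/2}\int_{\{m>1/L\}}\sqrt{\det(G+H)}\;q(\lambda)\d\lambda\,.
\end{equation}

\paragraph{Part 4: Isolating the two most informative directions.}
Let $a_1\geq\cdots\geq a_d\geq1$ be the eigenvalues of $G^{-1}(G+H)$, and recall that $\gamma_1\leq\cdots\leq\gamma_d$ are those of $G$. We define
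\[
\Theta=\sum_{j=0}^{d-2}R^{-2j}\sigma_j(H)\,,\qquad
\Xi=\gamma_2\prod_{i=3}^{d-1}(\gamma_i+R^2)\,,\qquad
\Omega=R\sqrt{\gamma_1\Theta\,\Xi}\,,
\]
where an empty product equals $1$. We claim that
\begin{equation}\label{eq:LA}
\det(G+H)\leq CL^{3(d-2)}\,a_1a_2\,\Omega^2\qquad\text{whenever }m>1/L\,.
\end{equation}
Note that $\det(G+H)=\prod_i\gamma_ia_i$. If $s\geq1/(2L)$, then $\gamma_i\leq CL^2$ and $a_i\leq CLR^2$, by~\eqref{eq:G} and~\eqref{eq:mass}. The claim then follows from $\Omega^2\geq\gamma_1\gamma_2R^{2(d-2)}$.

Otherwise, $s\leq1/2$ and $\rho\geq1/(2L)$. We diagonalize the restriction of $G$ to $\nabla b^\perp$. By interlacing, this gives $G$--orthonormal vectors $v_1,\ldots,v_{d-1}$ of $\nabla b^\perp$ with $|v_i|^2\leq1/\gamma_i$. Let $E$ be the matrix with the $d-2$ columns $v_3,\ldots,v_{d-1},w$. The determinant of $E^\top GE$ is the squared $G$--distance from $w$ to the span of the other columns. By (ii) and~\eqref{eq:w}, it is at least $1/(16\vartheta)$. By interlacing again,
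\[
a_3\cdots a_d\leq\frac{\det\bigl(E^\top(G+H)E\bigr)}{\det(E^\top GE)}\leq C\det\bigl(E^\top(G+H)E\bigr)\,.
\]
For $x=(x',t)\in\R^{d-3}\times\R$, the definition of $\rho$ gives $t^2\rho^2\leq\|Ex-tw\|_G^2+\|Ex\|_H^2=|x'|^2+\|Ex\|_H^2$. Since $\|Ex\|_G^2\leq2|x'|^2+Ct^2$, it follows that
\[
E^\top(G+H)E\preceq CL^2\bigl(\mathrm{diag}(1,\ldots,1,0)+E^\top HE\bigr)\,.
\]
The determinant of the matrix in parentheses is the sum of the principal minors of $E^\top HE$ \emph{that involve the column $w$}. By Hadamard's inequality, a principal minor of size $j$ is at most $\sigma_j(H)\leq R^{2j}\Theta$ times the product of the squared lengths of the corresponding columns of $E$. Therefore,
\[
a_3\cdots a_d\leq CL^{2(d-2)}\,\Theta\,R^2|w|^2\prod_{i=3}^{d-1}\Bigl(1+\frac{R^2}{\gamma_i}\Bigr)\,.
\]
We multiply by $\gamma_1\cdots\gamma_d$ and use $\gamma_d|w|^2\leq C$, from~\eqref{eq:G} and~\eqref{eq:w}. This proves~\eqref{eq:LA}.

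\paragraph{Part 5: Anti-concentration cancels the factor $\sqrt{a_1a_2}$.}
Let $B'=\{s\geq s_0/2\}$ and $r=\varepsilon/2$, with $\varepsilon$ as in Lemma~\ref{lm:anti}. For $\mu\in B'$, let $M_\mu=\{\lambda:\|\lambda-\mu\|_{G(\mu)}\leq r\}$. We claim that
\begin{equation}\label{eq:avg}
\frac1{\vol M_\mu}\int_{M_\mu}q(\lambda)\d\lambda\leq\frac{CL^4}{\sqrt{a_1(\mu)a_2(\mu)}}\,.
\end{equation}
Let $e_1,\ldots,e_d$ be a $G(\mu)$--orthonormal basis in which $H(\mu)$ is diagonal, with entries $a_i(\mu)-1$. The ellipsoid $M_\mu$ is contained in a cylinder of comparable volume. This cylinder is the union of the discs $\{\mu'+r(z_1e_1+z_2e_2):|z|\leq1\}$, where $\mu'\in M_\mu$ and $\mu'-\mu$ is in the span of $e_3,\ldots,e_d$. On each disc, we apply Lemma~\ref{lm:anti} under $\P_{\mu'}$, with
\[
\psi_k=\ln f_k(\mu')\qquad\text{and}\qquad y_k=r\bigl(\ip{e_1}{Y_k(\mu')},\,\ip{e_2}{Y_k(\mu')}\bigr)\,.
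\]
Then $\Q_z$ and $S(z)$ are $\P_\lambda$ and $\ell(\lambda)$ at the corresponding point $\lambda$ of the disc. By~\eqref{eq:score} and~\eqref{eq:stable}, we have $|y_k|\leq\varepsilon$ and $\det(I+A)\geq c\,a_1(\mu)a_2(\mu)$. By~\eqref{eq:G} and~\eqref{eq:mass}, we have $\tr A\leq CR^2/s_0$, so that $\ln N\leq CL$. Summing the series that bounds $q$ and integrating over $\mu'$ proves~\eqref{eq:avg}.

Now let $s(\lambda)\geq s_0$. By~\eqref{eq:stable}, each $\mu$ with $\|\mu-\lambda\|_{G(\lambda)}\leq r/2$ lies in $B'$ and satisfies $\lambda\in M_\mu$. The set of these $\mu$ has a volume comparable to each $\vol M_\mu$, and $\Omega\sqrt{a_1a_2}$ changes on it by a bounded factor. Hence,
\[
\bigl(\Omega\sqrt{a_1a_2}\bigr)(\lambda)\leq C\int_{B'}\bigl(\Omega\sqrt{a_1a_2}\bigr)(\mu)\,\frac{\ind_{\{\lambda\in M_\mu\}}}{\vol M_\mu}\d\mu\,.
\]
We substitute~\eqref{eq:LA} and this inequality into~\eqref{eq:mainint}, exchange the integrals, and apply~\eqref{eq:avg}:
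\begin{equation}\label{eq:geom}
\e^u\,\P\Bigl[\max_B\ell\geq u\Bigr]\leq C+CL^{2d+1}\int_{B'}\Omega
\leq C+CL^{2d+1}R\,\biggl(\int_{B'}\Xi\biggr)^{\!1/2}\biggl(\int_{B'}\gamma_1\Theta\biggr)^{\!1/2}.
\end{equation}

\paragraph{Part 6: Two curvature integrals.}
By~\eqref{eq:G}, we have $0\leq b\leq CL$ and $|\nabla b|\leq C(LR)^2$ on $B'$. We expand the product defining $\Xi$ and use~\eqref{eq:interlace}:
\[
\Xi\leq\sum_{j=1}^{d-2}R^{2(d-2-j)}|\nabla b|^j\sigma_j(\kappa)\leq C(LR)^{2(d-3)}\,|\nabla b|\sum_{j=1}^{d-2}\sigma_j(\kappa)\qquad\text{on } B'\setminus\{0\}\,.
\]
The sublevel sets of $b$ are convex bodies within the ball of radius $3\vartheta$. By Section~\ref{sec:curv}, the integral of $\sigma_j(\kappa)$ over each level set is at most $C$. The coarea formula gives
\begin{equation}\label{eq:Xi}
\int_{B'}\Xi\leq CL^{2d-5}R^{2(d-3)}\,.
\end{equation}

For the second integral, we first restrict $b$ to an affine plane $P$ that meets the interior of $B$. The level curves of this restriction are closed convex curves. At each of their points, $\gamma_1$ is at most the second derivative of $b$ along the unit tangent, which equals the curvature times the norm of the gradient of the restriction. By the coarea formula in $P$, we have $\int_{P\cap B'}\gamma_1\leq2\pi\,CL$. As $B$ is bounded, slicing into planes shows that
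\begin{equation}\label{eq:planes}
\int_{V\cap B'}\gamma_1\leq CL\qquad\text{for every affine subspace $V$ of dimension at least $2$.}
\end{equation}
With $V=\R^d$, this handles the term $j=0$ of $\Theta$. For $1\leq j\leq d-2$, the Cauchy-Binet formula and~\eqref{eq:H} give
\[
\sigma_j\bigl(H(\lambda)\bigr)=\frac1{j!}\int\frac{|y_1\wedge\cdots\wedge y_j|^2}{\prod_{i\leq j}(1+\ip{\lambda}{y_i})}\d\pi(y_1)\cdots\d\pi(y_j)\,.
\]
We fix linearly independent vectors $y_1,\ldots,y_j$ and set $\bar y_i=y_i/|y_i|$. The map $\lambda\mapsto(\ip{\lambda}{\bar y_i})_{i\leq j}$ has Jacobian $|\bar y_1\wedge\cdots\wedge\bar y_j|\leq1$, and its fibers have dimension $d-j\geq2$. By~\eqref{eq:planes},
\[
\int_{B'}\frac{\gamma_1(\lambda)\d\lambda}{\prod_i(1+\ip{\lambda}{y_i})}
\leq\frac{CL}{|\bar y_1\wedge\cdots\wedge\bar y_j|}\prod_{i\leq j}\int_{-3\vartheta}^{3\vartheta}\frac{\ind_{\{1+|y_i|t\geq s_0/2\}}}{1+|y_i|t}\d t\,.
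\]
Each of the last integrals is at most $CL$. Indeed, the integrand is at most $2$ if $|y_i|\leq1/(6\vartheta)$, and otherwise the integral is at most $6\vartheta\ln(C/s_0)$. Together with~\eqref{eq:mass}, this yields
\begin{equation}\label{eq:Theta}
\int_{B'}\gamma_1\,\sigma_j(H)\leq CL^{j+1}\biggl(\int|y|^2\d\pi(y)\biggr)^{\!j}\leq CL^{j+1}R^{2j}\,,
\qquad\text{hence}\qquad\int_{B'}\gamma_1\Theta\leq CL^{d-1}\,.
\end{equation}
By~\eqref{eq:Xi} and~\eqref{eq:Theta}, the right-hand side of~\eqref{eq:geom} is at most $CL^{7d/2-2}R^{d-2}$. This proves~\eqref{eq:coreA}. \qed

\section{Proof of the Lower Bounds: Theorem~\ref{th:lower}}\label{sec:lower}

Let $d\in\{2,3\}$ and let the $X_k$ be i.i.d.\ and uniform on the unit sphere, so that $\Lambda$ is the unit ball. We define $\P_\lambda$, $Y_k$, $\hat H$, and $H$ as above, with $f_k(\lambda)=1+\ip{\lambda}{X_k}$. For large $n$, we consider the shell
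\[
D_n=\bigl\{\lambda:\ n^{-1/2}\leq1-|\lambda|\leq2n^{-1/2}\bigr\}\,,
\]
and we set $g_n=n^{1/4}$ if $d=2$ and $g_n=\ln n$ if $d=3$.

\paragraph{Part 1: An event of constant probability under $\P_\lambda$.}
Let $\lambda\in D_n$. The variable $t=\ip{\lambda}{X_1}/|\lambda|$ has the arcsine distribution on $[-1,1]$ if $d=2$, and the uniform one if $d=3$. By symmetry, $\lambda$ is an eigenvector of $H/n$. Its eigenvalue $\E[t^2/(1+|\lambda|t)]$ is of order $g_n$. The other eigenvalues are of order $1$, since $1-t^2\leq4(1+|\lambda|t)$. In particular, $\det H\geq cn^dg_n$.

The radial component of $Y_k$ is at most $\sqrt n$ in absolute value, and its tangential component has norm at most $2n^{1/4}$. The vectors $H^{-1/2}Y_k$ thus tend to $0$ uniformly. Under $\P_\lambda$ and uniformly over $D_n$, Lindeberg's theorem shows that $H^{-1/2}\nabla\ell(\lambda)$ is asymptotically standard normal, and Chebyshev's inequality shows that $H^{-1/2}\hat HH^{-1/2}\to I$ in probability.

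Moreover, $\E_\lambda[\ell(\lambda)]=n\varphi(|\lambda|)$, where $\varphi(x)=\E[(1+xt)\ln(1+xt)]$. We have $\varphi(1)>0$ and $|\varphi'|\leq\E|\ln(1+t)|<\infty$. The variance of $\ell(\lambda)$ under $\P_\lambda$ is at most $Cn$. For a large enough $C$, the event
\[
\mathcal{A}_\lambda=\Bigl\{\|\nabla\ell(\lambda)\|_{\hat H(\lambda)^{-1}}\leq1/4\,,\quad\hat H(\lambda)\succeq H(\lambda)/2\,,\quad|\ell(\lambda)-n\varphi(1)|\leq C\sqrt n\Bigr\}
\]
therefore satisfies $\P_\lambda[\mathcal{A}_\lambda]\geq c$ for all large $n$ and all $\lambda\in D_n$.

\paragraph{Part 2: For a given sample, this event holds at few points.}
Assume that $\mathcal{A}_\lambda$ and $\mathcal{A}_{\lambda'}$ both hold. Let $r$ and $r'$ be the norms of $\lambda'-\lambda$ for $\hat H(\lambda)$ and $\hat H(\lambda')$, say with $r\geq r'$. With $x_k=f_k(\lambda')/f_k(\lambda)-1$, we have $r^2=\sum_kx_k^2$ and
\[
\frac{r^2}{1+r}\leq\sum_k\frac{x_k^2}{1+x_k}=\ip{\nabla\ell(\lambda)-\nabla\ell(\lambda')}{\lambda'-\lambda}\leq\frac{r+r'}4\leq\frac r2\,.
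\]
Thus $r'\leq r\leq1$. The set of the $\lambda\in D_n$ at which $\mathcal{A}_\lambda$ holds is therefore contained in an ellipsoid of volume at most $C(n^dg_n)^{-1/2}$.

\paragraph{Part 3: Conclusion.}
Let $u$ range over the integers within distance $C\sqrt n+1$ of $n\varphi(1)$. By Part~1, a change of measure, and Part~2,
\[
\frac c{\sqrt n}\leq\sum_u\int_{D_n}\P_\lambda\bigl[\mathcal{A}_\lambda\text{ and }u\leq\ell(\lambda)<u+1\bigr]\d\lambda\leq\frac C{\sqrt{n^dg_n}}\sum_u\e^{u}\,\P[W_n\geq u]\,.
\]
One of these integers thus satisfies $\e^u\,\P[W_n\geq u]\geq cn^{d/2-1}\sqrt{g_n}$. As it is of order $n$, a comparison with~\eqref{eq:chi} proves both statements. \qed

\section{Reflections on the Result and on its Proof}\label{sec:reflections}

\subsection{Where Do the Exponent and the Critical Dimension Come From?}

The following picture is only a heuristic. A Hellinger ball of radius $\sqrt u$ contains about $u^{d/2}$ distinguishable parameters, and a union bound over them gives $u^{d/2}\e^{-u}$. To gain a further factor of $u$, one must use that under $\P_\lambda$, the log-likelihood seldom falls within a unit distance of $u$. Lemma~\ref{lm:anti} provides this gain, but only on regions where the densities vary by a bounded factor. Such regions become small and numerous near the boundary of the parameter set, and Part~6 of the proof adds them up.

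The assumption $d\geq3$ enters through the eigenvalue $\gamma_2$. By~\eqref{eq:interlace}, it is then controlled by a curvature of the level sets of $b$, and these have bounded total curvature. For $d=2$, it is the largest eigenvalue of $G$ and escapes this control. Theorem~\ref{th:lower} shows that the boundary then does change the answer.

\subsection{What Is Not Proved Here}

Theorem~\ref{th:upper} identifies the power of $u$, but not the exact order of $\Pi_d$. The power $4d$ of the logarithm was not optimized, and we do not know whether any logarithm is needed for $d\geq4$. The constant $C_d$ is not explicit, so the bound is not meant for numerical calibration. For $d=2$, our arguments give the lower bound of Theorem~\ref{th:lower} and the upper bound $\Pi_2\leq\Pi_3$, which do not match. Finally, apart from the maximal form of Corollary~\ref{cor:kinf}, we make no claim for data-dependent sample sizes.

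\appendix
\section{Proof of Corollary~\ref{cor:kinf}}

Let $Z_1,Z_2,\ldots$ be the observations, let $\theta=\int g\d\nu$, and set $X_k=g(Z_k)-\theta$.

\paragraph{Part 1: Almost surely, $n\Kinf(\hat\nu_n,\cP)\leq W_n$.}
This is the usual Lagrangian duality, see Honda and Takemura (2015) and Agrawal et al.\ (2021a) for special cases. Let $S$ be the support of $X_1$, let $V$ be its linear span, and let $\mathcal{Z}=\{z:g(z)-\theta\in S\}$. Almost surely, $\mathcal{Z}$ contains all the $Z_k$. The set $g(\mathcal{Z})-\theta$ is dense in $S$. As $\E[X_1]=0$, its convex hull is a neighborhood of $0$ in $V$.

We consider measures $\nu'=\sum_kw_k\delta_{Z_k}+\nu''$, where $w_k>0$ and $\nu''$ is a non-negative measure with finite support in $\mathcal{Z}$. For $(t_0,t)\in\R\times V$, let $\mathcal{K}(t_0,t)$ be the infimum of $-\frac1n\sum_k\ln(nw_k)$ over those with total mass $t_0$ and $\int(g-\theta)\d\nu'=t$. By the log-sum inequality, $\Kinf(\hat\nu_n,\cP)\leq\mathcal{K}(1,0)$. The function $\mathcal{K}$ is convex and finite near $(1,0)$, so it has a subgradient $-(\alpha,\lambda)$ there. For all $\nu'$ as above,
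\[
\mathcal{K}(1,0)\leq-\frac1n\sum_k\ln(nw_k)+\int\bigl(\alpha+\ip{\lambda}{g-\theta}\bigr)\d\nu'-\alpha\,.
\]
Letting masses tend to infinity shows that $\alpha+\ip{\lambda}{\cdot}$ is non-negative on $S$ and positive at each $X_k$. Its expectation $\alpha$ is therefore positive, and $\lambda/\alpha\in\Lambda$. The choice $nw_k=1/(\alpha+\ip{\lambda}{X_k})$ and $\nu''=0$ gives
\[
\mathcal{K}(1,0)\leq\ell(\lambda/\alpha)/n+\ln\alpha+1-\alpha\leq W_n/n\,.
\]

\paragraph{Part 2: The maximal form.}
Here $\Lambda$ does not depend on $n$. An average of $n+1$ terms is the mean of its leave-one-out averages, so $W_{n+1}/(n+1)$ is at most the mean of the leave-one-out versions of $W_n/n$. Hence $(W_n/n)_n$ is a reverse submartingale for the exchangeable filtration; it is integrable by Theorem~\ref{th:upper}. We apply Doob's inequality to its image under the convex non-decreasing map $x\mapsto(Nx-u+1)^+$. For $u\geq1$,
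\[
\P\Bigl[\,\sup_{n\geq N}W_n/n\geq u/N\Bigr]\leq\E\bigl[(W_N-u+1)^+\bigr]\leq C_d\int_{u-1}^\infty p_d(t)\,\e^{-t}\d t\leq C\,p_d(u)\,\e^{-u}\,.
\]
The case $u<1$ is covered by enlarging the constant. \qed

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
\item R.~Agrawal. Finite-sample concentration of the multinomial in relative entropy. \emph{IEEE Transactions on Information Theory}, 66, 2020.
\item S.~Agrawal, S.~Juneja, and W.M.~Koolen. Regret minimization in heavy-tailed bandits. \emph{COLT}, 2021a.
\item S.~Agrawal, W.M.~Koolen, and S.~Juneja. Optimal best-arm identification methods for tail-risk measures. \emph{NeurIPS}, 2021b.
\item O.~Capp\'e, A.~Garivier, O.-A.~Maillard, R.~Munos, and G.~Stoltz. Kullback-Leibler upper confidence bounds for optimal sequential allocation. \emph{Annals of Statistics}, 41, 2013.
\item H.~Chardon, R.~Pathak, and N.~Zhivotovskiy. Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507, 2026.
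\item S.~Compton, G.~Lugosi, J.~Mourtada, J.~Qian, and N.~Zhivotovskiy. Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142, 2026.
\item T.M.~Cover and E.~Ordentlich. Universal portfolios with side information. \emph{IEEE Transactions on Information Theory}, 42, 1996.
\item I.~Csisz\'ar. Sanov property, generalized I-projection and a conditional limit theorem. \emph{Annals of Probability}, 12, 1984.
\item C.-G.~Esseen. On the Kolmogorov-Rogozin inequality for the concentration function. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 5, 1966.
\item A.~Garivier, H.~Hadiji, P.~M\'enard, and G.~Stoltz. KL-UCB-Switch: optimal regret bounds for stochastic bandits from both a distribution-dependent and a distribution-free viewpoints. \emph{Journal of Machine Learning Research}, 23, 2022. arXiv:1805.05071.
\item W.~Hoeffding. On probabilities of large deviations. \emph{Proceedings of the Fifth Berkeley Symposium}, volume~1, 1967.
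\item J.~Honda and A.~Takemura. Non-asymptotic analysis of a new bandit algorithm for semi-bounded rewards. \emph{Journal of Machine Learning Research}, 16, 2015.
\item T.~Manole and A.~Ramdas. Martingale methods for sequential estimation of convex functionals and divergences. \emph{IEEE Transactions on Information Theory}, 69, 2023.
\item J.~Mardia, J.~Jiao, E.~T\'anczos, R.D.~Nowak, and T.~Weissman. Concentration inequalities for the empirical distribution of discrete distributions: beyond the method of types. \emph{Information and Inference}, 9, 2020.
\item J.~Ming, A.~Ramdas, Y.~Shen, R.~Wang, and I.~Waudby-Smith. Combining e-values using demi-supermartingales. arXiv:2603.10329, 2026.
\item Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\item Y.~Nesterov and A.~Nemirovskii. \emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, 1994.
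\item F.~Orabona and K.-S.~Jun. Tight concentrations and confidence sequences from the regret of universal portfolio. \emph{IEEE Transactions on Information Theory}, 70, 2024.
\item D.M.~Ostrovskii and F.~Bach. Finite-sample analysis of M-estimators using self-concordance. \emph{Electronic Journal of Statistics}, 15, 2021.
\item A.B.~Owen. \emph{Empirical Likelihood}. Chapman and Hall/CRC, 2001.
\item R.~Schneider. \emph{Convex Bodies: The Brunn-Minkowski Theory}. Second edition, Cambridge University Press, 2014.
\item D.~Siegmund and B.~Yakir. Tail probabilities for the null distribution of scanning statistics. \emph{Bernoulli}, 6, 2000.
\item V.~Spokoiny. Parametric estimation. Finite sample theory. \emph{Annals of Statistics}, 40, 2012.
\item W.~Wang and L.H.~Zhao. Nonparametric tests for the mean of a non-negative population. \emph{Journal of Statistical Planning and Inference}, 110, 2003.
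\item S.S.~Wilks. The large-sample distribution of the likelihood ratio for testing composite hypotheses. \emph{Annals of Mathematical Statistics}, 9, 1938.
\item Y.~Zhu and J.C.~Duchi. Finite-sample nonparametric mean tests: leave-one-out duality and asymptotic optimality. arXiv:2609.05360, 2026.
\end{list}

\end{document}
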